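# Gradient Sparsification for Finding Global Minima with Sign Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random sparsification of stochastic gradients saves communication at the price of extra noise, and it has been suggested that this noise helps to avoid poor local minima. In this paper we ask which minima it selects. Suppose that each coordinate is kept with probability proportional to its magnitude, and that the server runs Signum, Lion, or a clipped form of Adam. We prove that at low density the iterates follow the Boltzmann law of the objective itself, on the exponential scale and uniformly as the step size tends to zero. They therefore concentrate near the global minima, even if the gradient noise is skewed, correlated, dependent on the position, and different on every worker. Both ingredients are needed. With the same sparsifier, SGD and standard Adam can select a wrong minimum, and the guarantee fails for every other dependence of the sampling probability on the magnitude.

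## 1 Introduction

Exchanging gradients is often the most expensive part of distributed training. Wangni, Wang, Liu and Zhang [17] reduce this cost by keeping the $i$-th coordinate of a gradient $g$ with probability $p_i=\min(\lambda|g_i|,1)$ and dividing it by $p_i$. They show that these probabilities give the fewest nonzero entries for a given variance. After training neural networks in this way, they also remark that the added noise might help the optimizer to avoid bad local minima.

Escaping from a minimum is not enough, because noise also drives the iterates out of good minima. What matters is where the iterates spend their time. For SGD this depends on the statistics of the noise, and a poor minimum with little noise can be preferred to the global one [2]. Sparsification seems an unlikely remedy, since its variance is anisotropic and changes from point to point. In this paper we ask whether it can nevertheless make an optimizer rank the minima by their objective values.

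The key observation is that a sparsified coordinate is a stream of positive and negative messages, whose two rates differ by exactly the partial derivative. SGD moves a fixed distance per message, so its long-run behavior reflects the *ratio* of the rates. An optimizer that uses the sign of a momentum buffer keeps moving between messages, and its behavior reflects their *difference*. It becomes a discrete relative of the Zig-Zag sampler [6], and the noise cancels from its long-run law.

We prove that, with $M$ workers and step size $\eta$, such an optimizer spends a fraction
$$
\exp\left(-\frac{\lambda M}{\eta}\Big(\inf_U f-\min f+o(1)\Big)\right)
$$
of its time in an open set $U$. The error term vanishes as $\lambda\to0$, uniformly over $\eta\le(\lambda M)^2$. Thus the sparsifier can be fixed, and the step size then acts as a temperature. We also give counterexamples for SGD, heavy-ball momentum and standard Adam, and for other sampling probabilities.

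## 2 Related works

Compressed and sign-based methods are usually analyzed in terms of stationary points. Signum [3] and Lion [7] move along the sign of a momentum buffer. Nonlinear updates can be biased by the noise: for example, Adam [14] can converge to a wrong point on a quadratic with asymmetric data [8]. Closest to our algorithm, Jin et al. [13] use magnitude-proportional sparsification to restore the convergence of signSGD on heterogeneous data. Their guarantees concern the gradient norm and do not compare different minima.

Classical global guarantees for stochastic gradient methods rely on injected isotropic noise that dominates the gradient noise [12, 16]. Without it, Azizian et al. [2] show that the long-run law of SGD has a Boltzmann form whose energy depends on the noise, so its ground state need not minimize $f$. In our result the energy is $f$, and no isotropy is required.

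The cancellation that we use is known in Monte Carlo sampling. Bierkens, Fearnhead and Roberts [6] show that the continuous-time Zig-Zag process preserves its target under subsampling, because only the difference of its switching rates matters. Bierkens and Duncan [5] apply this to distributed data, and Monmarché [15] studies annealing for continuous-time velocity jump processes. Time discretizations, including stochastic gradient versions, are analyzed in [4, 10] for a fixed target as the discretization is refined. That limit fixes the temperature and lets the density vanish. We identify existing optimizers that approximate this process when given sparsified gradients, and we control the opposite order of limits. There the errors caused by momentum and by simultaneous messages do not vanish, and they act over exponentially many steps.

Our proof follows the approach of Freidlin and Wentzell [11] of counting transitions between critical sets. The action in Section 4 is the usual one for a rapidly switching two-state chain; see [9]. All the estimates that we need are proved below.

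## 3 Algorithms

We minimize $f:\mathbb R^d\to\mathbb R$ using $M$ workers. At the point $w$, worker $m$ draws a fresh stochastic gradient $g^m(w)$, where
$$
\frac1M\sum_{m=1}^M\mathbb E\,g^m(w)=\nabla f(w),\qquad |g_i^m(w)|\le G .
$$
The workers may have different distributions, and the coordinates may be dependent. We use the sparsifier of [17] with a constant multiplier $\lambda\le1/G$, whereas [17] recomputes $\lambda$ for each gradient. Thus
$$
Q(g)_i=Z_i\,\mathrm{sign}(g_i)/\lambda,\qquad P(Z_i=1\mid g)=\lambda|g_i|,
$$
and all selection variables are independent given the gradients. Algorithm 1 summarizes the procedure.

**Algorithm 1** Sparsified training with a server rule

> **for** $t=0,1,\dots,T-1$:
> 1. Each worker $m$ sends $Q(g^m(w_t))$.
> 2. The server forms $q_t=\frac1M\sum_m Q(g^m(w_t))$.
> 3. The server computes a direction $u_t$ from $q_0,\dots,q_t$.
> 4. The model becomes $w_{t+1}=w_t-\eta u_t$.

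### 3.1 Mathematical formulation

Define the density parameter, the temperature and the occupation measure by
$$
\rho=\lambda M,\qquad \theta=\eta/\rho,\qquad \mu_T(U)=\frac1T\sum_{t<T}P(w_t\in U).
$$
The vector $z_t=\rho q_t$ has integer entries of magnitude at most $M$. We say that coordinate $i$ receives a *message* when $z_{t,i}\ne0$, and that a step is *silent* when $z_t=0$. We set $z_t=0$ for $t<0$, and write $P_t,\mathbb E_t$ for conditioning on $z_0,\dots,z_{t-1}$.

The rates of positive and negative messages are
$$
a_i^\pm(w)=\frac1M\sum_m\mathbb E\max(\pm g_i^m(w),0).
$$
They satisfy
$$
a_i^+-a_i^-=\partial_if,\qquad a_i:=a_i^++a_i^-\le G. \tag{1}
$$
Moreover,
$$
P_t(z_t=\pm e_i)=\rho\,a_i^\pm(w_t)+O(\rho^2),\qquad P_t(\|z_t\|_1\ge2)=O(\rho^2). \tag{2}
$$
To see this, let $X$ count all entries kept in one step, and let $X_i^\pm$ count those in coordinate $i$ with sign $\pm$. Then $\mathbb EX_i^\pm=\rho a_i^\pm$. Both $|X_i^\pm-\mathbf 1\{z_t=\pm e_i\}|$ and $\mathbf 1\{\|z_t\|_1\ge2\}$ are at most $X(X-1)$, whose expectation is at most $(\rho Gd)^2$.

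The simplest rule that keeps moving is the *plain holding rule*: $u_{t,i}$ is the sign of the latest message in coordinate $i$, and is zero before the first one. A one-dimensional calculation shows how it differs from SGD.

**Proposition 1.** *Let $d=M=1$ and $a^\pm>0$. For SGD, that is $u_t=q_t$, a stationary distribution $\nu$ on $w_0+\theta\mathbb Z$ satisfies*
$$
\nu(w+\theta)=\frac{a^-(w)}{a^+(w+\theta)}\,\nu(w).
$$
*For the plain holding rule, the stationary probability $R(w)$ of a step from $w-\eta$ to $w$ satisfies*
$$
R(w+\eta)=\frac{1-\lambda a^+(w)}{1-\lambda a^-(w)}\,R(w). \tag{3}
$$

*Proof.* In a stationary state, each lattice edge is crossed equally often in both directions. For SGD this is the first formula. The holding rule moves right from $w$ if it arrived from the left and receives no positive message, or if it arrived from the right and receives a negative one. Hence $R(w+\eta)=R(w)(1-\lambda a^+(w))+R(w+\eta)\lambda a^-(w)$. □

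By (1), the factor in (3) is $\exp(-\eta(f'(w)+O(\lambda))/\theta)$, which approximates the corresponding ratio for $e^{-f/\theta}$. Section 4 extends this to every dimension and to rules with momentum.

### 3.2 Sign-holding rules

**Definition 2.** *A server rule is sign-holding if $u_t\in[-1,1]^d$ is a function of $z_0,\dots,z_t$, and there are vectors $y_t\in[-1,1]^d$ determined by $z_0,\dots,z_{t-1}$ and numbers $\epsilon_W\to0$ such that, for all $t,i,W$:*

1. *if $z_{t,i}=0$, then $u_{t,i}=y_{t+1,i}=y_{t,i}$;*
2. *if $z_{t,i}\ne0$ and $z_{t-W,i}=\dots=z_{t-1,i}=0$, then $|y_{t+1,i}-\mathrm{sign}(z_{t,i})|\le\epsilon_W$.*

Besides the plain holding rule, this covers three existing optimizers. They are scale invariant, so we may write them in terms of $z_t$. The operations are coordinatewise, the buffers start at zero, and $\beta,\beta'\in(0,1)$ are arbitrary.

- **Signum** [3]: $m_t=\beta m_{t-1}+(1-\beta)z_t$ and $u_t=\mathrm{sign}(m_t)$.
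- **Lion** [7], without weight decay: the same buffer, with $u_t=\mathrm{sign}(\beta'm_{t-1}+(1-\beta')z_t)$.
- **Clipped Adam** with $\beta_1=\beta$ and $\beta_2=\beta^2$, as in [1], where $0/0=0$:
$$
u_t=\mathrm{clip}_{[-1,1]}\left(\frac{\sum_{s\le t}\beta^{t-s}z_s}{\big(\sum_{s\le t}\beta^{2(t-s)}z_s^2\big)^{1/2}}\right).
$$

Take $y_t=\mathrm{sign}(m_{t-1})$ for the first two rules and $y_t=u_{t-1}$ for the third. A zero input multiplies the buffer, or both parts of the fraction, by $\beta$. This gives the first property. After $W$ zero inputs, the older terms have size $O(\beta^W)$ while a new message has size at least one. This gives the second.

## 4 Theoretical guarantees on the long-run distribution

We fix a sign-holding rule and make the following assumptions.

- **(A1)** The functions $a_i^\pm$ are Lipschitz and bounded below by some $a_0>0$.
- **(A2)** As $\|w\|\to\infty$, we have $f(w)\to\infty$ and $\liminf\|\nabla f(w)\|>0$. We normalize $\min f=0$.
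- **(A3)** The critical set has finitely many connected components $C_j$. Any two points of a component are joined within it by a curve of finite length.

The Lipschitz condition holds whenever the individual losses are uniformly smooth. The lower bound says that both signs occur in each coordinate. It can be enforced by replacing the gradient, with an arbitrarily small fixed probability, by a uniform element of $\{\pm G\}^d$, which only rescales $f$. Assumption (A3) is of the kind used in [2] and allows manifolds of minima. Each $C_j$ is compact, and $f$ takes a constant value $f_j$ on it.

Throughout this section $\theta\le\rho$, that is $\eta\le\rho^2$. Asymptotic notation refers to $\rho\to0$ and is uniform in $\theta$, in time and in the history. Note that $\eta=o(\rho)$ and $1/\eta=e^{o(1/\theta)}$.

Set $W=\lceil\rho^{-1/2}\rceil$, so that $\epsilon_W\to0$ and $\rho W\to0$. Define a counter by $r_0=0$ and
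$$
r_{t+1}=\begin{cases}W,&z_t\ne0,\\ \max(r_t-1,0),&z_t=0.\end{cases}
$$
When $r_t=0$, the preceding $W$ steps were silent. We first show that climbing costs at least the increase in $f$.

**Lemma 3.** *Fix $\kappa\in(0,1)$ and an open set $N$ containing all critical points. Let $\tau_s=\inf\{t>s:w_t\in N\}$. For small $\rho$, all $s$ and all $h\in\mathbb R$,*
$$
\mathbb E_s\,\#\{t\in[s,\tau_s]:f(w_t)\ge h\}\le O(1/\rho)\,e^{-\kappa(h-f(w_s))/\theta}.
$$

*Proof.* For $y\in[-1,1]$ put
$$
\chi_i(w,y)=\frac1{a_i(w)+\kappa y\,\partial_if(w)},\qquad \Psi_t=e^{\kappa f(w_t)/\theta}\prod_i\chi_i(w_t,y_{t,i}).
$$
The denominator equals $(1+\kappa y)a_i^++(1-\kappa y)a_i^-\in[2a_0,2G]$, so $\log\chi_i$ is bounded and Lipschitz. Also,
$$
\big(f(w_{t+1})-f(w_t)\big)/\theta=-\rho\langle\nabla f(w_t),u_t\rangle+o(\rho).
$$
Consequently $\Psi_{t+1}/\Psi_t$ is always $O(1)$. By Definition 2,
$$
\frac{\Psi_{t+1}}{\Psi_t}=\begin{cases}1-\rho\kappa\langle\nabla f(w_t),y_t\rangle+o(\rho),&z_t=0,\\ \chi_i(w_t,\pm1)/\chi_i(w_t,y_{t,i})+o(1),&z_t=\pm e_i,\ r_t=0.\end{cases}
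$$
When $r_t=0$, (2) therefore gives $\mathbb E_t\Psi_{t+1}/\Psi_t=1+\rho\sum_i\Gamma_i+o(\rho)$. Here, with $a=a_i$, $b=\partial_if$, $y=y_{t,i}$ and $a_i^\pm=(a\pm b)/2$,
$$
\begin{aligned}
\Gamma_i&=-\kappa by-a+(a+\kappa by)\left(\frac{a+b}{2(a+\kappa b)}+\frac{a-b}{2(a-\kappa b)}\right)\\
&=-(a+\kappa by)\frac{\kappa(1-\kappa)b^2}{a^2-\kappa^2b^2}\ \le\ -\frac{\kappa(1-\kappa)}{2G}\,b^2.
\end{aligned}
$$
When $r_t>0$, we still have $\mathbb E_t\Psi_{t+1}/\Psi_t\le1+O(\rho)$.

To compensate for these steps, let $\Phi_t=\Psi_te^{A\rho r_t}$ for a large constant $A$. A step with a message has probability $O(\rho)$ and changes the new factor by $1+o(1)$, so it alters the expected ratio by $o(\rho)$. A silent step with $r_t>0$ multiplies the factor by $e^{-A\rho}$. Since $\nabla f$ is bounded, we can choose $A$ so that in all cases
$$
\mathbb E_t\Phi_{t+1}\le\Phi_t\left(1-\rho\,\frac{\kappa(1-\kappa)}{2G}\|\nabla f(w_t)\|^2+o(\rho)\right).
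$$
By (A2), the gradient is bounded away from zero outside $N$. Hence, for some $c>0$ and all $t>s$,
$$
\mathbb E_s\big[\Phi_t\mathbf 1\{t\le\tau_s\}\big]\le2(1-c\rho)^{t-s-1}\Phi_s.
$$
Since $\Phi_t$ is within constant factors of $e^{\kappa f(w_t)/\theta}$, Markov's inequality and summation over $t$ finish the proof. □

For the matching lower bound we use the following notion.

**Definition 4.** *A point $x$ reaches $x'$ at cost $I$ if, for every $\delta>0$, there are $\delta'>0$ and a deterministic integer $n=O(1/\eta)$ such that, for small $\rho$,*
$$
P_s(\|w_{s+n}-x'\|<\delta)\ge e^{-(I+\delta)/\theta}
$$
*for every $s$ and every history with $\|w_s-x\|<\delta'$.*

Costs add under concatenation, as one sees by choosing the tolerances backwards from the last leg. If the cost $I+\epsilon$ is achievable for every $\epsilon>0$, then so is $I$. For $v\in(-1,1)^d$, define
$$
L(w,v)=\frac12\sum_i\Big(\sqrt{(1+v_i)a_i^+(w)}-\sqrt{(1-v_i)a_i^-(w)}\Big)^2.
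$$

**Lemma 5.** *Let $\phi:[0,S]\to\mathbb R^d$ have a Lipschitz derivative with values in $(-1,1)^d$. Then $\phi(0)$ reaches $\phi(S)$ at cost $\int_0^SL(\phi,\dot\phi)$.*

*Proof.* We construct a law $\widetilde P$ under which the iterates follow $\phi$, and compute its relative entropy. Relabel the starting time as $0$, allowing an arbitrary past. Let $n=\lfloor S/\eta\rfloor$, so that $\rho n\to\infty$. For each coordinate $i$, whose index we suppress, put
$$
\pi_t^\pm=\frac{1\mp\dot\phi_i(\eta t)}2,\qquad \alpha_t^\pm=a_i^\pm(\phi(\eta t)),\qquad F_t=\sqrt{\pi_t^+\pi_t^-\alpha_t^+\alpha_t^-}.
$$
These quantities are bounded, bounded away from zero, and Lipschitz in $\eta t$. Let $\sigma_t$ be the sign of the latest message in coordinate $i$ during $[0,t)$, or $+1$ if there is none.

Under $\widetilde P$, a step with $r_t>0$ is forced to be silent, and we call it *blocked*. At an unblocked step, for each $i$ and with $\sigma=\sigma_t$, we set
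$$
\widetilde P_t(z_t=\sigma e_i)=\rho\,\alpha_t^\sigma,\qquad \widetilde P_t(z_t=-\sigma e_i)=\rho\,F_t/\pi_t^\sigma.
$$
The remaining probability goes to $z_t=0$. The expected number of messages is $O(\rho n)$. The expected number of blocked steps is therefore at most $W+O(\rho nW)=o(n)$.

*Averaging.* Let $\bar\sigma_t=\pi_t^+-\pi_t^-=-\dot\phi_i(\eta t)$. At an unblocked step,
$$
\widetilde{\mathbb E}_t[\sigma_{t+1}-\sigma_t]=-\frac{\rho F_t}{\pi_t^+\pi_t^-}(\sigma_t-\bar\sigma_t).
$$
Let $c_t$ be deterministic, with supremum norm and total variation $O(1)$, and put $c'_t=c_t\pi_t^+\pi_t^-/F_t$. The sum of $c_t(\sigma_t-\bar\sigma_t)$ over unblocked steps equals $-\rho^{-1}\sum_tc_t'(\sigma_{t+1}-\sigma_t)$ plus a martingale. The first term is $O(1/\rho)$ by summation by parts, and the martingale has variance $O(n/\rho)$. Adding the blocked steps, we obtain
$$
\widetilde{\mathbb E}\,\Big|\sum_{t<n}c_t(\sigma_t-\bar\sigma_t)\Big|=o(n). \tag{4}
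$$

*The trajectory.* By Definition 2, $|u_{t,i}-\sigma_t|\le\epsilon_W$ except at messages and before the first message in coordinate $i$. The expected number of exceptions is $O(\rho n)+O(1/\rho)+o(n)=o(n)$. Applying (4) to indicators of initial intervals gives
$$
\max_{t\le n}\widetilde{\mathbb E}\,\|w_t-w_0-\phi(\eta t)+\phi(0)\|=o(1). \tag{5}
$$
If $\delta'<\delta$, the event $E=\{\|w_n-\phi(S)\|<\delta\}$ thus has $\widetilde P(E)\to1$.

*The entropy.* We use the chain rule for $\mathrm{KL}(\widetilde P\|P)$. A blocked step contributes $O(\rho)$. By (2) and (A1), an unblocked step contributes
$$
\rho\sum_ik_t(\sigma_t)+O\big(\rho\|w_t-\phi(\eta t)\|+\rho^2\big),
$$
where
$$
k_t(\sigma)=\frac{F_t}{\pi_t^\sigma}\log\frac{F_t}{\pi_t^\sigma\alpha_t^{-\sigma}}-\frac{F_t}{\pi_t^\sigma}+\alpha_t^{-\sigma}.
$$
A function on $\{\pm1\}$ is affine, so (4) lets us replace $k_t(\sigma_t)$ by its mean under $\pi_t$. The logarithms cancel in this mean, which equals
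$$
\pi_t^-\alpha_t^++\pi_t^+\alpha_t^--2F_t=\Big(\sqrt{\pi_t^-\alpha_t^+}-\sqrt{\pi_t^+\alpha_t^-}\Big)^2.
$$
Using (5) and $\theta\rho=\eta$, we find
$$
\theta\,\mathrm{KL}(\widetilde P\|P)\le\int_0^SL(\phi,\dot\phi)+O(\delta')+o(1).
$$
The data processing inequality gives $\widetilde P(E)\log(1/P(E))\le\mathrm{KL}(\widetilde P\|P)+\log2$. The claim follows by taking $\delta'$ small. □

Consider now the descent flow $\dot\phi_i=-\partial_if(\phi)/a_i(\phi)$. Its vector field is Lipschitz with values in $(-1,1)^d$. Along the flow, $f$ decreases at rate at least $\|\nabla f\|^2/G$, so every orbit is bounded and has a critical limit point. Let $\mathcal B_j$ be the closure of the set of points whose orbit has a limit point in $C_j$. These closed sets cover $\mathbb R^d$, and $C_j\subset\mathcal B_j$.

**Lemma 6.** *If $x\in\mathcal B_j$ and $c\in C_j$, then $x$ reaches $c$ at cost $0$, and $c$ reaches $x$ at cost $f(x)-f_j$.*

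*Proof.* Expanding the square in $L$ and using (1) gives
$$
L(w,v)-L(w,-v)=\langle\nabla f(w),v\rangle. \tag{6}
$$
The function $L$ vanishes along the descent flow. By (6), a reversed piece of an orbit costs exactly the increase in $f$.

The inequality $(\sqrt X-\sqrt Y)^2\le(X-Y)^2/(X+Y)$ shows that $L(w,v)=O(\|v\|^2+\|\nabla f(w)\|^2)$. A segment of length $\ell$, traversed at speed $1/2$, therefore costs $O(\ell)$. If it starts at a critical point and $\ell\le1/2$, we can traverse it in unit time at cost $O(\ell^2)$. Subdividing the curve in (A3) into $k$ equal pieces, we connect any two points of $C_j$ at cost $O(1/k)$, and hence at cost $0$.

We now join $x$ to $c$ by a short segment, a piece of an orbit, another short segment, and a move within $C_j$. The two segments can be made arbitrarily short. Applying Lemma 5 in each direction proves both claims. □

We can now determine the occupation measure.

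**Theorem 7.** *Assume (A1)–(A3), and run Algorithm 1 with a sign-holding rule. Choose $K$ so that $w_0$ and all critical points lie in one connected component of $\{f<K\}$. For every nonempty open set $U\subset\mathbb R^d$ and every $\delta>0$, there is $\rho_0>0$ such that*
$$
\exp\left(-\frac{\inf_Uf+\delta}\theta\right)\le\mu_T(U)\le\exp\left(-\frac{\inf_Uf-\delta}\theta\right)
$$
*whenever $\rho\le\rho_0$, $\eta\le\rho^2$ and $T\ge e^{K/\theta}$.*

*Proof.* Take any sequence of admissible $(\rho,\eta,T)$ with $\rho\to0$. It suffices to find a subsequence along which $\theta\log\mu_T(U)\to-\inf_Uf$.

Let $N_j^\epsilon$ be the open $\epsilon$-neighborhood of $C_j$. All radii below are reciprocals of integers, small enough to make these neighborhoods disjoint. Pass to a subsequence along which every limit
$$
V_j(\epsilon)=-\lim\theta\log\mu_T(N_j^\epsilon)\in[0,\infty]
$$
exists. As $\epsilon$ decreases to zero, $V_j(\epsilon)$ increases to a limit $V_j$. Put $H_j=f_j-V_j$ and $H=\max_jH_j$. We will show that every $H_j$ is zero.

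*Step 1: an upper bound.* Let $h=\inf_Uf$ and $N=\bigcup_jN_j^\epsilon$. Every time $t<T$ lies in an interval $[s,\tau_s]$ with $s=0$ or $w_s\in N$. Lemma 3 gives
$$
\mu_T(U)\le O(1/\rho)\Big(\frac1Te^{-\kappa(h-f(w_0))/\theta}+\sum_j\mu_T(N_j^\epsilon)\,e^{-\kappa(h-f_j-O(\epsilon))/\theta}\Big).
$$
We take the limit along the subsequence, and then let $\epsilon\to0$ and $\kappa\to1$. This yields
$$
\limsup\theta\log\mu_T(U)\le\max(f(w_0)-K,\ H)-\inf_Uf. \tag{7}
$$
The same bound holds for $U=\mathbb R^d$. Since $f(w_0)<K$, that case forces $H\ge0$.

*Step 2: a lower bound on transitions.* Suppose that $H_j=H$ and that every point of $C_j$ reaches $x$ at cost $I$. We claim that, for every $\epsilon$, there is $n=O(1/\eta)$ with
$$
\frac1T\sum_{s<T-n}P\big(w_s\in N_j^\epsilon,\ \|w_{s+n}-x\|<\epsilon\big)\ge e^{-(V_j+I+\epsilon+o(1))/\theta}. \tag{8}
$$
Apply Definition 4 with tolerance $\epsilon$ at each point of $C_j$. Finitely many of the resulting balls cover $N_j^{\epsilon'}$ for some $\epsilon'\le\epsilon$. This neighborhood has mass at least $e^{-(V_j+o(1))/\theta}$. Discarding the last $O(1/\eta)$ times removes mass at most $e^{-(K-o(1))/\theta}$, which is negligible because $V_j=f_j-H<K$. One of the balls carries a fixed fraction of the remainder, and (8) follows.

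*Step 3: all $H_j$ are equal.* Suppose not. Call $C_j$ *heavy* if $H_j=H$ and *light* otherwise, and let $H'<H$ be the largest value of $H_j$ on light components. Let $h$ be the infimum of $\max f$ over continuous paths from a heavy component to a light one. By the choice of $K$, we have $h<K$.

Fix $\epsilon$ and take $N=\bigcup_jN_j^\epsilon$. Call a time $s<T$ a *forward crossing* if $w_s$ lies in a heavy neighborhood, $\tau_s<\infty$, and $w_{\tau_s}$ lies in a light one. Define backward crossings symmetrically. Let $J^+$ and $J^-$ be their expected numbers divided by $T$. Crossings alternate, so
$$
J^+\le J^-+e^{-K/\theta}. \tag{9}
$$

Take a path from a heavy component to a light one on which $f\le h+\epsilon$. The union of the heavy sets $\mathcal B_j$ and the union of the light ones are closed, cover the path, and both meet it. By connectedness, the path contains a point of $\mathcal B_j\cap\mathcal B_k$ with $j$ heavy and $k$ light. By Lemma 6, every point of $C_j$ reaches a fixed point of $C_k$ at cost $h+\epsilon-f_j$. Each event counted in (8) then contains a forward crossing in $[s,s+n)$, and each crossing is counted at most $n$ times. Hence
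$$
\liminf\theta\log J^+\ge H-h-2\epsilon.
$$

The iterates of a backward crossing, joined by segments and extended to the two critical components, form a path between the two groups. Some iterate on it must have $f\ge h-O(\epsilon)$. Lemma 3 gives
$$
\limsup\theta\log J^-\le\max_{k\text{ light}}\big(-V_k(\epsilon)-\kappa(h-f_k)\big)+O(\epsilon).
$$
Insert both bounds in (9), and let $\epsilon\to0$ and $\kappa\to1$. We obtain $H-h\le\max(H'-h,-K)$. This contradicts $H>H'$, $H\ge0$ and $h<K$.

*Step 4: conclusion.* We have $V_j=f_j-H$ for every $j$. On a component of global minima this reads $V_j=-H$, so $V_j\ge0$ and $H\ge0$ give $H=0$. Now (7) is the required upper bound.

For the lower bound, any $x\in U$ belongs to some $\mathcal B_j$. Lemma 6 and (8) give
$$
\liminf\theta\log\mu_T(U)\ge-V_j-(f(x)-f_j)=-f(x).
$$
Taking the supremum over $x\in U$ completes the proof. □

**Remark 1.** Take $U=\{f>c\}$ and $\delta=c/2$. For every fixed $\rho\le\rho_0$, an iterate chosen uniformly at random is within $c$ of the global minimum value with probability at least $1-e^{-c\rho/(2\eta)}$. The density does not have to decrease with the temperature.

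**Remark 2.** The proof uses the workers only through (1), (2) and (A1). If gradients are evaluated with prescribed delays of at most $1/\rho$ steps, the rates change by $O(\eta/\rho)=O(\rho)$ and (2) remains valid. The theorem therefore also holds for such stale gradients.

## 5 Counterexamples

In this section we change one ingredient at a time. Both examples have $d=M=1$ and satisfy (A1)–(A3).

### 5.1 Other optimizers

Let $D_t$ be the value that $u_t+u_{t+1}+\cdots$ would take if all steps from $t$ onward were silent. Call a rule *fading* if, after a positive factor has been moved from $\eta$ into $u_t$, there are constants $B,W\ge1$ such that for all small $\rho$:

- $|u_t|\le B$ and $|D_t|\le B$;
- a message $z_t=\pm1$ preceded by $W$ silent steps has response $X_t:=u_t+D_{t+1}-D_t\in\pm[1,2]$.

SGD and heavy-ball momentum are fading, since their response to a message is a constant multiple of its sign. So is Adam with $\beta_1^2<\beta_2$ (we omit bias correction). Indeed, its ratio $|m_t|/\sqrt{v_t}$ is bounded by the Cauchy–Schwarz inequality, and shrinks by the factor $\beta_1/\sqrt{\beta_2}$ in each silent step. Its response tends to a nonzero multiple of $z_t$ as $W\to\infty$ and $\rho\to0$. A fixed stabilizing constant in the denominator does not affect this, because the messages $q_t$ have size $1/\rho$.

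**Proposition 8.** *For every fading rule there is an average of two smooth losses, with unique global minimizer $-1$, such that for every sufficiently small fixed $\rho$,*
$$
\lim_{\eta\to0}\ \limsup_{T\to\infty}\ \mu_T([-2,0])=0.
$$

*Proof.* Put $\gamma=1/(18B^2)$ and $\ell=3+16/\gamma$. Choose a smooth function $\psi$ with $|\psi|\le0.8$, zeros exactly at $-1,0,\ell+1$, and successive signs $-,+,-,+$. Require that $\psi=-0.8$ on $[1/2,\ell]$ and that $|\psi|=0.8$ outside a compact set. Choose a smooth $\omega$ with values in $(0,1/2]$, constant outside a compact set.

Let $g=\omega(\psi\pm1)$ with equal probabilities. Then $f'=\omega\psi$. We take $\omega$ so small on $(0,\ell+1)$, compared with its values on $(-1,0)$, that $f(\ell+1)>f(-1)$. A step carries a message with probability $\rho\omega$, and this message is positive with probability $(1+\psi)/2$.

The resting point $x_t=w_t-\eta D_t$ is within $\eta B$ of $w_t$. It changes only at messages, and then by $-\eta X_t$, where $|X_t|\le3B$.

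Suppose that $w_s\in[-2,0]$. For a large constant $A$ and small $\rho$, with probability at least $1/20$ the next message is negative and comes after between $W$ and $A/\rho$ silent steps. Repeating this $\lceil5/\eta\rceil$ times brings the resting point to $[2,\infty)$ within $n=O(1/(\rho\eta))$ steps.

Next we bound the probability of a return. Observe $Y=e^{-\gamma(x-1)/\eta}$ after each message. If $1<x\le\ell-1$, the next response satisfies
$$
\mathbb EX\le-0.9+0.2+O(\rho)\le-\tfrac12,\qquad \mathbb Ee^{\gamma X}\le1-\tfrac\gamma2+9\gamma^2B^2=1,
$$
so $Y$ does not increase in expectation. If $x>\ell-1$, the next value of $Y$ is at most $3e^{-\gamma(\ell-2)/\eta}$. By optional stopping, the probability of reaching $x\le1$ within $k=\lceil e^{16/\eta}\rceil$ messages is at most
$$
e^{-\gamma/\eta}+3ke^{-\gamma(\ell-2)/\eta}\le7e^{-\gamma/\eta}\le\tfrac12
$$
for small $\eta$.

Thus each visit to $[-2,0]$ at a time $s$ is followed, with probability at least $p=\frac12\,20^{-\lceil5/\eta\rceil}$, by no visit during $[s+n,s+n+k]$, after reducing $k$ to $k-n$. Any window of $k$ steps contains at most $n$ visits of this kind. Hence $\limsup_T\mu_T([-2,0])\le n/(pk)$, which tends to zero because $5\log20<16$. □

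### 5.2 Other sampling probabilities

Suppose that a nonzero gradient is kept with probability $\lambda\varphi(|g|)$ and divided by this probability, where $\varphi:(0,1]\to(0,\infty)$. Every such sparsifier is unbiased. Uniform sampling is the case $\varphi=1$.

**Proposition 9.** *Suppose that $\varphi(x)/x$ is not constant, and use any of the rules listed in Section 3.2 or the plain holding rule. There is a strictly convex problem and a neighborhood $U$ of its minimizer such that $\lim_{\eta\to0}\limsup_T\mu_T(U)=0$ for every sufficiently small fixed $\lambda$.*

*Proof.* Choose $x_1,x_2$ with $x_2/x_1\ne\varphi(x_2)/\varphi(x_1)$. Let $g(w)=x_1$ with probability $\zeta(w)$, and $g(w)=-x_2$ otherwise. Here $\zeta$ is smooth, Lipschitz and strictly increasing, has limits in $(0,1)$, and its odds $\zeta/(1-\zeta)$ attain both ratios. Then $f$ is strictly convex, and is minimized where the odds equal $x_2/x_1$.

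The times and signs of the messages are those of the magnitude-proportional sparsifier applied to $\widetilde g=\mathrm{sign}(g)\varphi(|g|)$. The corresponding objective $\widetilde f$ is strictly convex too, but is minimized where the odds equal $\varphi(x_2)/\varphi(x_1)$.

The two transmitted values are determined by their signs, and their ratio does not depend on $\lambda$. Viewed as a function of the signs, the server rule is therefore still sign-holding. Apply Theorem 7 to $\widetilde f$ and a small interval around the minimizer of $f$. □

## 6 Conclusions

We asked which minima are selected by the noise of gradient sparsification. With a sign-holding optimizer and a low density, the answer is the global ones, through a Boltzmann law at temperature $\eta/(\lambda M)$ whose energy does not depend on the gradient noise. SGD and standard Adam do not have this property. The probabilities that [17] derived from a variance constraint are, among probabilities depending only on the magnitude, the only ones that provide it.

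The result is asymptotic, and we have not tested it experimentally. The threshold $\rho_0$ depends on the problem, including its dimension, and the proof works in a regime where most steps are silent. It assumes a constant $\lambda$ and exact arithmetic in the momentum buffer. As in simulated annealing, the horizon is exponential in the inverse temperature.
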